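\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assum}{Assumption}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\hP}{\widehat{\Pi}}

\title{Training time of deep ResNet:\\ zero loss without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on an infinitely wide two-layer neural network can be very slow: for some Lipschitz targets in dimension $d$, the loss at training time $s$ decays no faster than $s^{-4/(d-2)}$. We show that depth removes this curse of dimensionality for a large class of targets. We study a residual network (ResNet) in which every layer reads the input and every neuron has a trainable gain. All layers are trained together by gradient flow, with no regularization or noise. First, we prove that at infinite depth and width the loss tends to zero for every target, with no hypothesis on the long-time behavior of the flow. Next, we show that the loss is $O(\kappa(d/s)^{1/3})$ when the target is a stable zero of a two-layer network of norm $\kappa$. This gives a dimension-free exponent for monotone Lipschitz functions of Barron functions, and for maxima and medians. We also give explicit bounds on the depth and width of a finite network that reaches a prescribed loss. For the target $(|x|^2-\varrho)_+$, a ResNet reaches loss $\epsilon$ with training time, depth, and width polynomial in $d/\epsilon$, while every two-layer mean-field network needs time $\epsilon^{-\Omega(d)}$.
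\end{abstract}

\section{Introduction}
Gradient descent (GD) drives the loss of large neural networks (NN) close to zero, even on data of high dimension. Mean-field theory explains this only in part. For two-layer networks it predicts a curse of dimensionality: \citet{WE20} found Lipschitz targets in dimension $d$ for which the loss at training time $s$ cannot decay faster than $s^{-4/(d-2)}$, however wide the network is. For residual networks (ResNet) of infinite depth and width, \citet{DCLW22} proved that the loss tends to zero if the training flow has a limit and this limit has full support in some layer. Their theorem gives no rate in $s$, and so it cannot show a benefit from depth.

\emph{How long does gradient descent take to reach a small loss in a deep ResNet, and does depth shorten this time?}

We answer this question for a ResNet whose layers all read the input $x$ and whose neurons carry a trainable gain. A two-layer network can learn a target $y$ quickly only if $y$ is close to a two-layer network of moderate norm. For the deep network, we show that it is enough for $y(x)$ to be a stable solution $z$ of an equation $\Psi(z,x)=0$, where $\Psi$ is a two-layer network of moderate norm. The algorithm does not know $\Psi$, and it sees only the scalar label $y(x)$.

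The proof examines the layers next to the output. Suppose that the loss stays above $\epsilon$. Then the neurons that make up $\Psi$ stay correlated with the residual, and the weights of the last layer grow exponentially in $s$. At infinite depth the last layer has no thickness, so its growth is free. However, a slice of layers next to it follows the same growth for as long as the total contribution of the slice is small. Thinner and thinner slices therefore reach a fixed size, one after another and at a steady pace. On average each of them uses up a fixed amount of the loss, and this cannot go on for long. The argument applies directly to a network with $L$ layers and $M$ neurons per layer.

Section~\ref{sec:setup} introduces the network and its limit, and Section~\ref{sec:notations} collects the assumptions and defines the class of targets. The convergence results are in Section~\ref{sec:conv}. In Section~\ref{sec:sep} we compare them with a lower bound for two-layer networks. Proofs are in the appendix.

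Three lines of work are related to ours. The first is the mean-field analysis of training, developed for two layers by \citet{CB18} and \citet{MMN18}. For deep ResNets, the limit of large size is well understood on bounded time intervals \citep{DCLW22,C25,CCM26}. Less is known for long times. There are results on the optimality of a limit that is assumed to exist \citep{LMLLY20,DCLW21,DCLW22}, on convergence from a small initial loss or from near a minimizer \citep{BPV22,BPV24,MWSB23,DD25}, and on convergence of a regularized flow to a critical point \citep{I23}. The second line is depth separation. Some simple functions are hard to approximate with two layers and easy with three \citep{ES16,D17,SES19}. Training guarantees for such functions have been proved for particular symmetric input distributions \citep{SL22,RZG23,NDL23}. Among these, the three-layer mean-field analysis of a radial target by \citet{RZG23} is the closest to Section~\ref{sec:sep}. The third line treats each residual block as a step of boosting \citep{HALS18,NS18}. These works train one layer at a time, as do the recent results on deep hierarchical targets \citep{D26,RWL26}. As far as we know, ours is the first rate with a dimension-free exponent for the joint training of a mean-field ResNet, for arbitrary input distributions and for targets on which two-layer networks provably suffer the curse of dimensionality.

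Several of our ingredients are borrowed. A product of two trained weights produces multiplicative updates, which adapt to an $\ell^1$ norm \citep{W20,C22}. Our condition on the target is a weak learning condition in the sense of boosting, and for monotone links it is the inequality behind the Isotron \citep{KS09,KKKS11}. Lower bounds on the gradient of a controlled ODE that degenerate with the size of the control are used in motion planning; see \citet{GS24} and the references there. Our estimate near the output layer is of a similar kind. The selection of good training times is the argument of \citet{P72}.

\section{ResNet and its training}\label{sec:setup}
Fix a mesh $0=t_0<t_1<\dots<t_L=1$ with steps $h_l=t_{l+1}-t_l$. For an input $x\in\RR^d$, the network computes scalar states $z_0(x)=0$ and
\begin{equation}\label{eq:net}
z_{l+1}(x)=z_l(x)+\frac{h_l}{M}\sum_{m=1}^M\gamma_{l,m}\,a_{l,m}\,\sigma\big(w_{l,m}\cdot\xi_l(x)\big)\,,\qquad \xi_l=(z_l,x,1)\in\RR^{d+2}\,,
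\end{equation}
for $l=0,\dots,L-1$. Each neuron has a gain $\gamma\in\RR$, an outer weight $a\in\RR$, and an inner weight $w\in\RR^{d+2}$. The output is $Z=z_L$. For a target $y$ and an input distribution $\mu$, the cost is
\begin{equation}\label{eq:cost}
E=\EE_{x\sim\mu}\Big[\tfrac12\big(Z(x)-y(x)\big)^2\Big]\,.
\end{equation}
In the limit of small step length, GD becomes the gradient flow
\begin{equation}\label{eq:flow}
\frac{\rd\gamma_{l,m}}{\rd s}=-\frac{M}{h_l}\frac{\partial E}{\partial\gamma_{l,m}}\,,\qquad
\frac{\rd a_{l,m}}{\rd s}=-\frac{M}{h_l}\frac{\partial E}{\partial a_{l,m}}\,,\qquad
\frac{\rd w_{l,m}}{\rd s}=-\lambda\nabla_{w_{l,m}}E\,,
\end{equation}
where $\lambda\ge0$ is the learning rate of the inner weights. We write $E(s)$ for the cost at time $s$. We draw $\omega_1,\dots,\omega_M$ independently from a distribution $\Pi$ and start every layer from
\begin{equation}\label{eq:init}
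\gamma_{l,m}(0)=1\,,\qquad a_{l,m}(0)=0\,,\qquad w_{l,m}(0)=\omega_m\,.
\end{equation}

We consider two meshes. The \emph{uniform mesh} $t_l=l/L$ gives the factors $1/(ML)$ and $ML$ of \citet{DCLW22}. The \emph{graded mesh} has $t_l=1-2^{-l}$ for $l\le L-1$.

\begin{remark}\label{rmk:euclid}
Set $\hat\gamma=\sqrt{h_l/M}\,\gamma$ and $\hat a=\sqrt{h_l/M}\,a$. Then \eqref{eq:net} reads $z_{l+1}=z_l+\sum_m\hat\gamma_{l,m}\hat a_{l,m}\sigma(w_{l,m}\cdot\xi_l)$. For $\lambda=1$, \eqref{eq:flow} is the ordinary Euclidean gradient flow of this network, with learning rate one for every parameter. In these variables, the mesh only sets the initial size of the gains.
\end{remark}

\subsection{The limit of infinite depth and width}
Let $M\to\infty$ and $\max_lh_l\to0$ with $\lambda$ fixed. Formally, the weights become functions $\gamma(t,\omega)$ and $a(t,\omega)$ of the depth $t\in[0,1]$ and the initial inner weight $\omega$. The inner weights have speed $O(\lambda h_l/M)$, so they stay at $\omega$. The state $z$ and its adjoint $p$ solve
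\begin{equation}\label{eq:limit}
\begin{aligned}
\partial_tz&=\int\gamma a\,\sigma(\omega\cdot\xi)\rd\Pi(\omega)\,,& z(0;x)&=0\,,\\
\partial_tp&=-p\int\gamma a\,\partial_z\big[\sigma(\omega\cdot\xi)\big]\rd\Pi(\omega)\,,\qquad& p(1;x)&=Z(x)-y(x)\,,
\end{aligned}
\end{equation}
with $\xi=(z,x,1)$ and $Z(x)=z(1;x)$. The gradient flow starts from $\gamma=1$, $a=0$ and reads
\begin{equation}\label{eq:limitflow}
\partial_s\gamma=-aq\,,\qquad\partial_sa=-\gamma q\,,\qquad q(t,\omega)=\EE_{x\sim\mu}\big[p(t;x)\,\sigma(\omega\cdot\xi(t;x))\big]\,.
\end{equation}
The law $\rho(\cdot,t,s)$ of $(\gamma,a,\omega)$ then satisfies
\[
\partial_s\rho=\nabla_{(\gamma,a)}\cdot\Big(\rho\,\nabla_{(\gamma,a)}\frac{\delta E}{\delta\rho}\Big)\,,\qquad\frac{\delta E}{\delta\rho}=\gamma a\,q(t,\omega)\,.
\]
This is the unregularized gradient flow equation of \citet{DCLW22} in the variables $(\gamma,a)$. We prove our estimates for \eqref{eq:flow} and \eqref{eq:limitflow} by the same argument, and we never use the convergence of one to the other.

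\begin{remark}\label{rmk:model}
Our model differs from the conventional ResNet considered by \citet{DCLW22} in three ways, and we make no claim about that network.
\begin{itemize}
\item The input is passed unchanged to every layer, as in deep equilibrium models \citep{BKK19}.
\item Each neuron has a gain, as in weight normalization \citep{SK16}.
\item The learning rate of the inner weights is not multiplied by $M/h_l$. In the limit, features are selected by changing the weights $\gamma a$, which can concentrate on a small set of neurons.
\end{itemize}
\end{remark}

\subsection{Contributions}
\begin{itemize}
\item[--] Contribution 1: We bound the loss of the limiting flow at every time: Theorem~\ref{thm:limit}. The loss tends to zero for every target (Corollary~\ref{cor:zero}), and it does so with an exponent independent of $d$ for a class that contains all bounded Barron functions (Corollary~\ref{cor:examples}).
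\item[--] Contribution 2: We give the training time, depth, and width that suffice for a finite network: Theorem~\ref{thm:main}. The three thresholds are explicit and do not depend on one another.
\item[--] Contribution 3: We exhibit a Lipschitz target for which all three are polynomial in $d/\epsilon$, while two-layer networks need time $\epsilon^{-\Omega(d)}$: Theorem~\ref{thm:sep}.
\end{itemize}
The upper bounds all rest on one a priori estimate, Proposition~\ref{prop:growth}, which says that the last layer cannot grow exponentially fast.

\section{Notation, assumptions, and the class of targets}\label{sec:notations}
We write $|\cdot|$ for the Euclidean norm, $u_+=\max\{u,0\}$, $\|\nu\|$ for the total variation of a signed measure, and $\BB$ for the closed ball of radius $2$ in $\RR^{d+2}$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. They do not depend on $d$, $\mu$, or $y$. We have not tried to optimize constants or exponents.

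\begin{assum}\label{assum}
The data, activation, and initialization satisfy the following.
\begin{enumerate}
\item $\mu$ is a Borel probability measure on $\{|x|\le1\}$, and $\EE_{x\sim\mu}[y(x)^2]\le1$.
\item $\sigma$ is the regularized ReLU
\begin{equation}\label{eq:sigma}
\sigma(u)=\int_0^\infty(u-b)_+\,be^{-b}\rd b=\big(u-2+(u+2)e^{-u}\big)\mathbf 1_{u>0}\,.
\end{equation}
\item $\Pi$ is the equal mixture of three distributions: the uniform distribution on $\BB$, the law of $(0,v,b)$, and the law of $(\pm1,0,b)$. Here $v$ is uniform on the unit sphere of $\RR^d$, the sign is uniform, and $b$ is independent and uniform on $[-\frac32,\frac32]$.
\end{enumerate}
\end{assum}

The measure $\mu$ may be a population distribution or an empirical one, with any number of samples. The function $\sigma$ is $C^2$, with $\sigma(0)=0$ and $0\le\sigma'\le1$. The last two components of $\Pi$ are needed only for the polynomial width in Theorem~\ref{thm:sep}.

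A signed measure $\nu$ on $\BB$ defines a two-layer network in the variables $(z,x)$,
\[
\Psi_\nu(z,x)=\int_{\BB}\sigma\big(\omega\cdot(z,x,1)\big)\rd\nu(\omega)\,.
\]

\begin{definition}\label{def:cert}
Let $\kappa\ge1$ and $\delta\ge0$. A signed measure $\nu$ on $\BB$ is a \emph{$(\kappa,\delta)$-certificate} for $y$ if $\|\nu\|\le\kappa$ and there is a function $\Delta\ge0$ with $\EE_{x\sim\mu}[\Delta(x)]\le\delta$ such that
\begin{equation}\label{eq:cert}
\big(y(x)-z\big)\,\Psi_\nu(z,x)\ge\tfrac12\big(y(x)-z\big)^2-\Delta(x)\qquad\text{for $\mu$-a.e.\ $x$ and all }z\in\RR\,.
\end{equation}
\end{definition}

For example, \eqref{eq:cert} holds with $\Delta=0$ if $\Psi_\nu(y(x),x)=0$ and $\partial_z\Psi_\nu\le-\frac12$. The condition concerns the target and $\mu$ only. It does not involve the training trajectory.

Finally, we recall the Barron class \citep{B93} in its ReLU form. We write $\|\varphi\|_{\mathcal B}\le A$ if $\varphi(x)=\int(v\cdot x+b)_+\rd\nu(v,b)$ for $|x|\le1$, where $\nu$ is a signed measure on the unit sphere of $\RR^{d+1}$ with $\|\nu\|\le A$.

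\section{Convergence of the gradient flow}\label{sec:conv}
Assumption~\ref{assum} is in force from now on. Both flows have unique global solutions, along which $E$ is nonincreasing; see Lemma~\ref{lem:wp}.

\subsection{Growth of the last layer}
Let $\hP$ be the empirical measure of $\omega_1,\dots,\omega_M$ for the finite network. For the limiting network, let $\hP=\Pi$ and $\lambda=0$. With $r=Z-y$ and $\Xi=(Z,x,1)$, define
\begin{equation}\label{eq:Phi}
\bar q(\omega,s)=\EE_{x\sim\mu}\big[r\,\sigma(\omega\cdot\Xi)\big]\,,\quad
\bar Q(\omega,s)=-\int_0^s\bar q(\omega,s')\rd s'\,,\quad
\Phi(s)=\int\cosh\big(2\bar Q(\omega,s)\big)\rd\hP(\omega)\,.
\end{equation}
In the limiting network, $\Phi(s)$ is the second moment of $(\gamma,a)$ at $t=1$. In the finite network, it is the second moment that an extra layer of zero thickness would have.

\begin{proposition}\label{prop:growth}
Let $0<\Gamma\le1$ and $S\ge6\cdot10^6\,(\Gamma+\lambda)\Gamma^{-4}$. For the finite network, suppose also that $h_{L-1}\le e^{-2\Gamma S}$. Then
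\[
\Phi(S)<e^{3\Gamma S/2}\,.
\]
\end{proposition}

The proof is in Appendix~\ref{app:growth}. No certificate is assumed here. For the limiting flow, the proposition gives $\log\Phi(s)=O(s^{2/3})$. On the other hand, a certificate forces $\log\Phi$ to grow linearly for as long as the loss is large. The results below come from comparing these two bounds.

\subsection{Descending to zero loss}
\begin{theorem}\label{thm:limit}
Suppose that $y$ has a $(\kappa,\delta)$-certificate. Then the solution of \eqref{eq:limitflow} satisfies
\[
E(s)\le\delta+C\kappa\Big(\frac ds\Big)^{1/3}\qquad\text{for all }s>0\,.
\]
\end{theorem}

We prove this in Appendix~\ref{app:main}. The flow does not depend on the certificate, so for each $s$ we may use the best one. The next two corollaries follow from the certificates constructed in Appendix~\ref{app:cert}.

\begin{corollary}\label{cor:zero}
For every $\mu$ and $y$, the solution of \eqref{eq:limitflow} satisfies $E(s)\to0$ as $s\to\infty$.
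\end{corollary}

\begin{corollary}\label{cor:examples}
Let $A\ge1$, and suppose that one of the following holds:
\begin{enumerate}
\item $y=g\circ\varphi$, where $\|\varphi\|_{\mathcal B}\le A$ and $g:\RR\to[-1,1]$ is nondecreasing and $1$-Lipschitz;
\item $y(x)$ is the $j$-th largest of $n\le A$ numbers $v_i\cdot x+b_i$, where $|v_i|+|b_i|\le1$.
\end{enumerate}
Then for every $\mu$ and all $s>0$, the solution of \eqref{eq:limitflow} satisfies
\[
E(s)\le CA^{6/5}\Big(\frac ds\Big)^{1/15}\,.
\]
\end{corollary}

\begin{remark}
These results cover cases in which the flow has no long-time limit. Since $\sigma'$ and $\sigma''$ are bounded, the $C^2$ norm of $Z$ on the unit ball is bounded in terms of $\int_0^1\!\int(\gamma^2+a^2)\rd\Pi\rd t$. Suppose that $\mu$ is uniform on a cube and that $y$ has a kink inside the cube, as the maximum of two coordinates does. Then $E(s)\to0$ forces this second moment to tend to infinity, by the Arzel\`a--Ascoli theorem. Thus no argument that assumes convergence of $\rho$ in the Wasserstein metric can apply to such a target.
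\end{remark}

\subsection{Main result: training time, depth, and width of a finite ResNet}
\begin{theorem}\label{thm:main}
Suppose that $y$ has a $(\kappa,\delta)$-certificate $\nu$. Let $\epsilon,\eta\in(0,\frac12]$ and $K=\kappa/\epsilon$. Let $B=3\kappa(40K)^{d+2}$. If $\nu$ has a bounded density with respect to $\Pi$, then $B$ may instead be any bound on its absolute value with $B\ge\kappa$. Set
\[
N=K^2(1+\lambda K)+\log(B/\kappa)\,.
\]
If
\[
s\ge CKN\,,\qquad M\ge\frac{CB^2}{\epsilon^2}\log\frac2\eta\,,\qquad
L\ge\begin{cases}CN&\text{for the graded mesh,}\\ e^{CN}&\text{for the uniform mesh,}\end{cases}
\]
then the solution of \eqref{eq:flow}--\eqref{eq:init} satisfies
\[
\mathbb P\big(E(s)\le\delta+\epsilon\big)\ge1-\eta\,.
\]
\end{theorem}

The proof is also in Appendix~\ref{app:main}. Consider the Euclidean gradient flow of Remark~\ref{rmk:euclid} with the graded mesh. For any certificate, time $O(K^4+dK\log K)$ and depth $O(K^3+d\log K)$ suffice. Only the width can be exponential in $d$, because the random neurons must come close to those of the certificate. When the certificate has a polynomially bounded density, the width is polynomial too.

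\section{Comparison with two-layer networks}\label{sec:sep}
We now show that the rates above are an effect of depth. The target is similar to the radial functions used in depth separation \citep{ES16,SES19}. We give a short proof of the lower bound in the form that we need.

\begin{theorem}\label{thm:sep}
Let $d\ge9$ and let $\mu$ be uniform on $[-d^{-1/2},d^{-1/2}]^d$. There is $\varrho\in(0,1)$ such that the following hold for $y(x)=(|x|^2-\varrho)_+$.
\begin{enumerate}
\item Take the graded mesh, $\lambda\le1$, and $\epsilon,\eta\in(0,\frac12]$. If $s,L\ge(d/\epsilon)^C$ and $M\ge(d/\epsilon)^C\log(2/\eta)$, then the solution of \eqref{eq:flow}--\eqref{eq:init} has $E(s)\le\epsilon$ with probability at least $1-\eta$.
\item Let $\tilde\sigma$ be any $1$-Lipschitz function with $\tilde\sigma(0)=0$, and let $f(x)=\int\tilde\sigma(v\cdot x+b)\rd\nu(v,b)$ with $\int(|v|+|b|)\rd|\nu|\le A$. Then
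\[
\EE_{x\sim\mu}\big[\tfrac12(f-y)^2\big]\ge c\,d^{-4}\min\big\{d^{-12},\,A^{-8/(d-4)}\big\}\,.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sep}. Part 2 becomes a bound on training time through the energy argument of \citet{WE20}. Consider the mean-field gradient flow of a two-layer network $\int a\tilde\sigma(v\cdot x+b)\rd\rho$, with all weights trained, and let $m(s)$ be the second moment of $\rho$. The energy inequality gives $\sqrt{m(s)}\le\sqrt{m(0)}+\sqrt{sE(0)}$. Since $|a|(|v|+|b|)\le a^2+|v|^2+b^2$, we may take $A=2m(0)+2sE(0)$. A loss $\epsilon<cd^{-16}$ therefore requires
\[
2m(0)+2sE(0)\ge\Big(\frac{c}{d^4\epsilon}\Big)^{(d-4)/8}\,,
\]
at any width.

The gains and the graded mesh do not account for the difference. If we remove $z_l$ from $\xi_l$ in \eqref{eq:net} and change nothing else, we obtain a two-layer network. The energy inequality bounds its norm by $A\le(1+\sqrt s)^2(2+\sqrt{\lambda s})$, so it also needs time $\epsilon^{-\Omega(d)}$.

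\section{Conclusion}
For a deep ResNet that reads its input at every layer and has trainable gains, gradient flow reaches zero loss with no assumption on its trajectory. The time it takes is bounded in terms of the complexity of an equation that the target solves. This can be far smaller than the complexity of the target as a two-layer network, and the ResNet then avoids the curse of dimensionality from which two-layer networks suffer.

Several questions remain open. Our bounds are in continuous time, and we do not bound the number of discrete GD steps. We do not know whether the uniform mesh needs exponential depth, or whether the three changes in Remark~\ref{rmk:model} can be removed. The dimension-free exponent is proved for targets with good certificates, not for all Lipschitz targets, and the separation is from two-layer networks only.

\appendix
\section*{Appendix}
The proofs are organized as follows.
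\begin{itemize}
\item[] Appendix~\ref{app:wp}: Well-posedness of the two flows, and a common notation for them.
\item[] Appendix~\ref{app:top}: A priori estimates for the layers near the output.
\item[] Appendix~\ref{app:growth}: Proof of Proposition~\ref{prop:growth}. This is the central argument.
\item[] Appendix~\ref{app:main}: Proof of Theorems~\ref{thm:limit} and~\ref{thm:main}.
\item[] Appendix~\ref{app:cert}: Construction of certificates, and proof of Corollaries~\ref{cor:zero} and~\ref{cor:examples}.
\item[] Appendix~\ref{app:sep}: Proof of Theorem~\ref{thm:sep}.
\end{itemize}

\section{Well-posedness}\label{app:wp}
For the finite network, define the adjoint states by $p_L=r$ and
\[
p_l=p_{l+1}\Big(1+\frac{h_l}{M}\sum_{m=1}^M\gamma_{l,m}a_{l,m}\,\partial_z\big[\sigma(w_{l,m}\cdot\xi_l)\big]\Big)\,.
\]
We label neuron $m$ by $\omega_m$. For $t\in[t_l,t_{l+1})$ we set
\[
(\gamma,a,w)(t,\omega_m)=(\gamma_{l,m},a_{l,m},w_{l,m})\,,\qquad q(t,\omega_m)=\EE_{x\sim\mu}\big[p_{l+1}\,\sigma(w_{l,m}\cdot\xi_l)\big]\,.
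\]
By the chain rule, \eqref{eq:flow} becomes
\begin{equation}\label{eq:common}
\partial_s\gamma=-aq\,,\qquad\partial_sa=-\gamma q\,,
\end{equation}
together with
\begin{equation}\label{eq:w}
\frac{\rd w_{l,m}}{\rd s}=-\lambda\,\frac{h_l}{M}\,\gamma_{l,m}a_{l,m}\,\EE_{x\sim\mu}\big[p_{l+1}\,\sigma'(w_{l,m}\cdot\xi_l)\,\xi_l\big]\,.
\end{equation}
The limiting network also satisfies \eqref{eq:common}, with $w(t,\omega)=\omega$. By a \emph{node} we mean one of $t_0,\dots,t_{L-1}$ for the finite network, and any $t\in[0,1)$ for the limiting network.

\begin{lemma}\label{lem:wp}
Both flows have a unique solution for all $s\ge0$. It satisfies
\begin{equation}\label{eq:energy}
-\frac{\rd E}{\rd s}\ge\int_0^1\!\!\int\big(|\partial_s\gamma|^2+|\partial_sa|^2\big)\rd\hP\rd t\,,\qquad E(s)\le E(0)\le\tfrac12\,,
\end{equation}
and
\begin{equation}\label{eq:rXi}
\EE_{x\sim\mu}\big[|r|\,|\Xi|\big]\le\tfrac52\,.
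\end{equation}
Moreover, with $Q(t,\omega,s)=-\int_0^sq(t,\omega,s')\rd s'$, we have
\begin{equation}\label{eq:cosh}
\gamma^2+a^2=\cosh(2Q)\,.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:common}, $\partial_s(\gamma\pm a)=\mp q\,(\gamma\pm a)$. Hence $\gamma\pm a=e^{\pm Q}$ for as long as a solution exists, which gives \eqref{eq:cosh}. At $s=0$ we have $Z=0$, so $E(0)\le\frac12$.

For the finite network, $\nabla E$ is locally Lipschitz, because $\sigma\in C^2$, $|x|\le1$, and $y\in L^2(\mu)$. Along the local solution, $-\rd E/\rd s$ equals the integral in \eqref{eq:energy} plus $\lambda\sum_{l,m}|\nabla_{w_{l,m}}E|^2$. By the Cauchy--Schwarz inequality, the parameters stay bounded on bounded time intervals, so the solution is global.

For the limiting network, we regard \eqref{eq:limitflow} as an ODE for $(\gamma,a)$ in the Banach space $C([0,1]\times\BB)^2$. Gr\"onwall's inequality applied to \eqref{eq:limit} shows that $(\gamma,a)\mapsto q$ is Lipschitz on bounded sets, so there is a unique local solution. By the adjoint formula,
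\[
\frac{\rd E}{\rd s}=\int_0^1\!\!\int q\,\partial_s(\gamma a)\rd\Pi\rd t=-\int_0^1\!\!\int(\gamma^2+a^2)\,q^2\rd\Pi\rd t\,,
\]
which is \eqref{eq:energy}. It follows that $\int_0^1\!\int(\gamma^2+a^2)\rd\Pi\rd t\le(1+\sqrt s)^2$. By Gr\"onwall's inequality again, $|z|\le R$ and $|p|\le R|r|$, where $R$ depends only on this integral. Thus $q$, $Q$, $\gamma$, and $a$ are uniformly bounded on bounded time intervals, and the solution is global.

In both cases $\EE[r^2]=2E\le1$. Hence $\EE[Z^2]\le4$ and $\EE[|\Xi|^2]\le6$, and \eqref{eq:rXi} follows because $\sqrt6<\frac52$.
\end{proof}

\section{A priori estimates near the output}\label{app:top}
For a node $t$, we measure the layers above $t$ by
\[
U_t=\int_t^1\!\!\int(\gamma^2+a^2)\rd\hP\rd t'\,,\qquad W_t=\sup_{t'\ge t,\ \omega}|w(t',\omega)-\omega|\,.
\]
The next lemma says that these layers see almost the same gradient as the last layer. It requires no information on the layers below $t$.

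\begin{lemma}\label{lem:top}
Let $t$ be a node, and suppose that $U_t\le\frac13$ and $W_t\le1$ at some time $s$. Then, at that time, for all $t'\ge t$ and all $\omega$,
\[
|q(t',\omega)-\bar q(\omega)|\le70\,(U_t+W_t)\,,\qquad|\partial_sw(t',\omega)|\le5\lambda U_t\,.
\]
\end{lemma}

\begin{proof}
Fix $x$, and take suprema over the depths in $[t,1]$. In these layers $|w|\le3$. We also have $|\gamma a|\le\frac12(\gamma^2+a^2)$, $|\sigma(u)|\le|u|$, and $|\sigma'|\le1$. Summing or integrating the forward and adjoint equations from the output downward gives
\[
\sup|\xi-\Xi|\le\tfrac32U_t\sup|\xi|\,,\qquad\sup|p-r|\le\tfrac32U_t\sup|p|\,.
\]
Since $\frac32U_t\le\frac12$, it follows that
\[
|\xi|\le2|\Xi|\,,\qquad|\xi-\Xi|\le3U_t|\Xi|\,,\qquad|p|\le2|r|\,,\qquad|p-r|\le3U_t|r|\,.
\]
Therefore
\begin{align*}
|p\,\sigma(w\cdot\xi)-r\,\sigma(\omega\cdot\Xi)|
&\le|p-r|\,|w|\,|\xi|+|r|\big(|w|\,|\xi-\Xi|+|w-\omega|\,|\Xi|\big)\\
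&\le(27U_t+W_t)\,|r|\,|\Xi|\,.
\end{align*}
Taking expectations and using \eqref{eq:rXi} proves the first bound. The second is trivial for the limiting network. For the finite network, $\frac{h_l}{M}|\gamma_{l,m}a_{l,m}|\le\frac12U_t$ when $t_l\ge t$. Then \eqref{eq:w} and \eqref{eq:rXi} give $|\partial_sw|\le\lambda\cdot\frac12U_t\cdot4\cdot\frac52=5\lambda U_t$.
\end{proof}

\section{Proof of Proposition~\ref{prop:growth}}\label{app:growth}
Define
\[
\vartheta=\frac{\Gamma^2}{3000\,(\Gamma+\lambda)}\le\frac1{3000}\,,
\]
so that the hypothesis on $S$ reads
\begin{equation}\label{eq:S}
\Gamma^2\vartheta S\ge2000\,.
\end{equation}
Suppose, for a contradiction, that $\Phi(S)\ge e^{3\Gamma S/2}$. We proceed in three steps.
\begin{itemize}
\item[] Step 1: We select times before which $\Phi$ has grown at rate at least $\Gamma$, and for each of them a slice of layers.
\item[] Step 2: We show that each slice follows the last layer up to its selected time.
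\item[] Step 3: We add up the loss that the slices consume.
\end{itemize}

\subsection*{Step 1}
The function $\psi(s)=\log\Phi(s)-\Gamma s$ is continuous, with $\psi(0)=0$ and $\psi(S)\ge\Gamma S/2$. Let $n=\lfloor\Gamma S/8\rfloor$. By \eqref{eq:S}, $\Gamma S\ge8$, so $n\ge\Gamma S/16$. For $k=0,\dots,n$, let $\tau_k$ be the first time at which $\psi=4k$. Then $0=\tau_0<\tau_1<\dots<\tau_n\le S$. For $k\ge1$ we have
\begin{equation}\label{eq:record}
\Phi(s)\le\Phi(\tau_k)\,e^{-\Gamma(\tau_k-s)}\quad\text{for }s\le\tau_k\,,\qquad\Phi(\tau_{k-1})\le e^{-4}\,\Phi(\tau_k)\,.
\end{equation}

Fix $k\ge1$. We claim that there is a node $t$ with
\begin{equation}\label{eq:slice}
u:=(1-t)\,\Phi(\tau_k)\in[\vartheta/2,\vartheta]\,.
\end{equation}
For the limiting network this is clear, since $\Phi\ge1$. For the finite network, $\log\Phi(\tau_k)=4k+\Gamma\tau_k\le3\Gamma S/2$. Hence, by \eqref{eq:S},
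\[
h_{L-1}\Phi(\tau_k)\le e^{-\Gamma S/2}\le\frac2{\Gamma S}\le\vartheta\,.
\]
So the sequence $(1-t_l)\Phi(\tau_k)$, $l=0,\dots,L-1$, starts above $\vartheta$ and ends at or below $\vartheta$. On either mesh, each term is at least half of the one before it. The first term that is at most $\vartheta$ gives \eqref{eq:slice}.

\subsection*{Step 2}
Keep $k$ and $t$ fixed, and set
\[
D(s)=\sup_{t'\ge t,\ \omega}\big|Q(t',\omega,s)-\bar Q(\omega,s)\big|\,.
\]
The functions $D$ and $W_t$ are continuous and vanish at $s=0$. Let $s_*\in(0,\tau_k]$ be the largest time such that $D\le\frac12$ and $W_t\le1$ on $[0,s_*]$. Since $\log\cosh$ is $1$-Lipschitz, \eqref{eq:cosh} and \eqref{eq:Phi} give
\begin{equation}\label{eq:track}
e^{-1}(1-t)\,\Phi(s)\le U_t(s)\le e\,(1-t)\,\Phi(s)\qquad\text{for }s\le s_*\,.
\end{equation}
With \eqref{eq:record} and \eqref{eq:slice}, this yields
\[
U_t(s)\le3\vartheta\,e^{-\Gamma(\tau_k-s)}\le\tfrac13\,.
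\]
Thus Lemma~\ref{lem:top} applies on $[0,s_*]$. Integrating its second bound in $s$ gives $W_t(s)\le15\lambda\vartheta\,\Gamma^{-1}e^{-\Gamma(\tau_k-s)}$, so that
\[
U_t(s)+W_t(s)\le\frac{15\vartheta(\Gamma+\lambda)}{\Gamma}\,e^{-\Gamma(\tau_k-s)}=\frac{\Gamma}{200}\,e^{-\Gamma(\tau_k-s)}\,.
\]
Integrating its first bound now gives $D(s)\le70/200<\frac12$. We also have $W_t\le1/200<1$. Both conditions that define $s_*$ are therefore strict at $s_*$, and so $s_*=\tau_k$. In particular, \eqref{eq:track} holds on all of $[0,\tau_k]$.

\subsection*{Step 3}
From \eqref{eq:track} and \eqref{eq:record} we get $U_t(\tau_k)\ge e^{-1}u$ and $U_t(\tau_{k-1})\le e^{-3}u$. Hence
\[
\Big(\sqrt{U_t(\tau_k)}-\sqrt{U_t(\tau_{k-1})}\Big)^2\ge\big(e^{-1/2}-e^{-3/2}\big)^2u\ge\frac u7\ge\frac\vartheta{14}\,.
\]
The quantity $\sqrt{U_t}$ is the norm of $(\gamma,a)$ in $L^2([t,1]\times\BB,\rd t\otimes\hP)$. The triangle inequality, the Cauchy--Schwarz inequality in $s$, and \eqref{eq:energy} therefore give
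\[
\frac\vartheta{14}\le(\tau_k-\tau_{k-1})\,\big(E(\tau_{k-1})-E(\tau_k)\big)\,.
\]
This holds for each $k=1,\dots,n$. Taking square roots and summing, we obtain
\[
n\sqrt{\frac\vartheta{14}}\le\Big(\sum_{k=1}^n(\tau_k-\tau_{k-1})\Big)^{1/2}\Big(\sum_{k=1}^n\big(E(\tau_{k-1})-E(\tau_k)\big)\Big)^{1/2}\le\sqrt{\frac S2}\,,
\]
that is, $n^2\vartheta\le7S$. But $n\ge\Gamma S/16$ and \eqref{eq:S} give $n^2\vartheta\ge2000S/256>7S$. This contradiction proves the proposition.\qed

\section{Proof of Theorems~\ref{thm:limit} and~\ref{thm:main}}\label{app:main}
Let $\nu$, $\epsilon$, $K$, $B$, and $N$ be as in Theorem~\ref{thm:main}, with $\lambda=0$ for the limiting network. We first transfer the certificate to the neurons that are present in the network.

\begin{lemma}\label{lem:transfer}
Consider the limiting network, or the finite network with $M\ge CB^2\epsilon^{-2}\log(2/\eta)$. There is a function $\alpha$ on $\BB$ with $|\alpha|\le B$ such that
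\begin{equation}\label{eq:transfer}
\int|\alpha|\rd\hP\le2\kappa\,,\qquad\big|\Psi_{\alpha\hP}(z,x)-\Psi_\nu(z,x)\big|\le\frac\epsilon5\,|\xi|\quad\text{for all }\xi=(z,x,1)\,.
\end{equation}
For the finite network, \eqref{eq:transfer} holds with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
If $B$ bounds the density of $\nu$, let $\alpha$ be that density. Otherwise put $\beta=1/(40K)$, and let $\tilde\nu$ be the image of $\nu\otimes\mathrm{Unif}(\BB)$ under $(\omega,\omega')\mapsto(1-\beta)\omega+\beta\omega'$. Then $\|\tilde\nu\|\le\kappa$ and
\[
|\tilde\nu|\le\kappa\beta^{-(d+2)}\,\mathrm{Unif}(\BB)\le B\,\Pi\,.
\]
Let $\alpha$ be the density of $\tilde\nu$. Each $\omega$ has moved by at most $4\beta$, and $4\beta\kappa=\epsilon/10$. In both cases, therefore,
\[
\int|\alpha|\rd\Pi\le\kappa\,,\qquad|\Psi_{\alpha\Pi}-\Psi_\nu|\le\frac\epsilon{10}\,|\xi|\,.
\]
This proves the lemma for the limiting network.

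For the finite network, define
\[
X=\sup_{\zeta\in\RR^{d+3},\ |\zeta|\le1}\Big|\int\alpha(\omega)\big((\omega,1)\cdot\zeta\big)_+\rd(\hP-\Pi)(\omega)\Big|\,.
\]
By \eqref{eq:sigma}, the homogeneity of $u_+$, and $|\xi|\ge1$,
\[
|\Psi_{\alpha\hP}-\Psi_{\alpha\Pi}|\le X\int_0^\infty|(\xi,-b)|\,be^{-b}\rd b\le X(|\xi|+2)\le3X|\xi|\,.
\]
Let $\varepsilon_1,\dots,\varepsilon_M$ be independent random signs. The contraction principle \citep[Theorem~4.12]{LT91} states that $\EE\sup_{u\in T}|\sum_m\varepsilon_m\phi_m(u_m)|\le2\,\EE\sup_{u\in T}|\sum_m\varepsilon_mu_m|$ for every bounded $T\subset\RR^M$ and all $1$-Lipschitz functions $\phi_m$ with $\phi_m(0)=0$. We apply it with $\phi_m(u)=\mathrm{sign}(\alpha(\omega_m))\,u_+$, after the usual symmetrization. This gives
\[
\EE X\le\frac4M\,\EE\Big|\sum_{m=1}^M\varepsilon_m|\alpha(\omega_m)|\,(\omega_m,1)\Big|\le\frac{4\sqrt5\,B}{\sqrt M}\,.
\]
Changing one $\omega_m$ changes $X$ by at most $2\sqrt5B/M$, and it changes $\int|\alpha|\rd\hP$ by at most $B/M$. By the bounded differences inequality \citep{M89}, each of these two variables exceeds its mean by more than $\epsilon/60$ with probability at most $\exp(-cM\epsilon^2/B^2)$. For $M$ as stated, with probability at least $1-\eta$, we thus have $X\le\epsilon/30$ and $\int|\alpha|\rd\hP\le2\kappa$. These imply \eqref{eq:transfer}.
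\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:limit} and~\ref{thm:main}]
We work on the event \eqref{eq:transfer}. Set
\[
\Gamma=\frac1{4K}\,,\qquad S=\frac{C_1N}{\Gamma}\,,\qquad C_1=4\cdot10^8\,.
\]
Since $(\Gamma+\lambda)\Gamma^{-3}\le64N$, the condition on $S$ in Proposition~\ref{prop:growth} holds. The last step is $h_{L-1}=2^{-(L-1)}$ on the graded mesh and $h_{L-1}=1/L$ on the uniform mesh, so the assumption on $L$ gives $h_{L-1}\le e^{-2C_1N}=e^{-2\Gamma S}$. Hence
\begin{equation}\label{eq:upper}
\Phi(S)<e^{3\Gamma S/2}\,.
\end{equation}

Suppose that $E(S)>\delta+\epsilon$. Then $E(s)>\delta+\epsilon$ for all $s\le S$. We use \eqref{eq:cert} with $z=Z(x)$, together with \eqref{eq:transfer} and \eqref{eq:rXi}. For all $s\le S$, this gives
\[
-\int\alpha\,\bar q\rd\hP=\EE_{x\sim\mu}\big[(y-Z)\,\Psi_{\alpha\hP}(Z,x)\big]\ge E(s)-\delta-\frac\epsilon5\cdot\frac52\ge\frac\epsilon2\,.
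\]
The function $\alpha$ does not depend on $s$. We may therefore integrate over $[0,S]$ to get
\[
\int\frac{|\alpha(\omega)|}{2\kappa}\,|\bar Q(\omega,S)|\rd\hP(\omega)\ge\frac{\epsilon S}{4\kappa}=\Gamma S\,.
\]
The measure $|\alpha|\hP/(2\kappa)$ has mass at most one. The function $\cosh(2u)-1$ is convex, vanishes at $0$, and increases for $u\ge0$. By Jensen's inequality,
\[
\cosh(2\Gamma S)-1\le\int\frac{|\alpha|}{2\kappa}\big(\cosh(2\bar Q(\cdot,S))-1\big)\rd\hP\le\frac B\kappa\big(\Phi(S)-1\big)\,.
\]
Since $B\ge\kappa$ and $\Gamma S/2=C_1N/2\ge\log(2B/\kappa)$, it follows that
\[
\Phi(S)\ge\frac\kappa B\cosh(2\Gamma S)\ge\frac\kappa{2B}\,e^{2\Gamma S}\ge e^{3\Gamma S/2}\,.
\]
This contradicts \eqref{eq:upper}. Thus $E(s)\le\delta+\epsilon$ for all $s\ge S=4C_1KN$, which proves Theorem~\ref{thm:main}.

For the limiting network, take $B=3\kappa(40K)^{d+2}$. Then $N\le CdK^2$, so $E(s)\le\delta+\epsilon$ whenever $\epsilon\le\frac12$ and $s\ge Cd(\kappa/\epsilon)^3$. Given $s$, choose $\epsilon=\kappa(Cd/s)^{1/3}$. If this exceeds $\frac12$, the same conclusion follows from $E\le\frac12$. This proves Theorem~\ref{thm:limit}.
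\end{proof}

\section{Construction of certificates}\label{app:cert}
It is easier to build certificates from ReLU neurons and then convert them. Fix an even, smooth probability density $\chi$ supported in $[-1,1]$, and put $\chi_\beta(u)=\beta^{-1}\chi(u/\beta)$.

\begin{lemma}\label{lem:relu}
Let $\kappa_0\ge1$ and $0<\delta\le1$. Let $\Psi^0(z,x)=\int(\omega\cdot\xi)_+\rd\nu_0(\omega)$, where $\nu_0$ is supported in $\{|\omega|\le\frac32\}$ and $\|\nu_0\|\le\kappa_0$. Suppose that
\begin{equation}\label{eq:relu}
(y-z)\,\Psi^0(z,x)\ge(y-z)^2-\Delta_0(x)\qquad\text{for $\mu$-a.e.\ $x$ and all }z\,,
\end{equation}
where $\Delta_0\ge0$ and $\EE[\Delta_0]\le\delta$. Then $y$ has a $(C\kappa_0^3/\delta,\,2\delta)$-certificate.
\end{lemma}

\begin{proof}
Let $\beta=\sqrt\delta/(2\kappa_0)\le\frac12$ and $\phi_\beta=\chi_\beta+2\chi_\beta'+\chi_\beta''$. Then
\begin{equation}\label{eq:kernel}
\|\phi_\beta\|_{L^1}\le C\beta^{-2}\,,\qquad\|\phi_\beta\|_{L^\infty}\le C\beta^{-3}\,.
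\end{equation}
Differentiating \eqref{eq:sigma} shows that $\sigma+2\sigma'+\sigma''=u_+$. Hence $\sigma*\phi_\beta=u_+*\chi_\beta$, which is uniformly within $\beta$ of $u_+$. Let $\nu$ be the image of $\nu_0\otimes\phi_\beta(b)\rd b$ under $(\omega,b)\mapsto\omega-(0,0,b)$. This measure is supported in $\BB$, and it satisfies
\[
\|\nu\|\le C\kappa_0\beta^{-2}\le C\kappa_0^3/\delta\,,\qquad|\Psi_\nu-\Psi^0|\le\kappa_0\beta\le\sqrt\delta\,.
\]
Since $\sqrt\delta\,|y-z|\le\frac12(y-z)^2+\frac12\delta$, inequality \eqref{eq:cert} holds with $\Delta=\Delta_0+\delta$.
\end{proof}

Below we use that $z=z_+-(-z)_+$ and $1=(z+1)_+-(-z-1)_+-z$. By homogeneity, ReLU neurons with $|\omega|\le C$ can be rescaled to $|\omega|\le\frac32$ at the cost of a constant factor in $\kappa_0$.

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
Finite ReLU networks are dense in the continuous functions on the unit ball \citep{LLPS93}, and hence in $L^2(\mu)$. Given $\delta\in(0,1]$, choose such a network $\varphi$ with $\EE[(\varphi-y)^2]\le\delta$. Then $\Psi^0=2(\varphi(x)-z)$ satisfies
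\[
(y-z)\Psi^0=2(y-z)^2+2(y-z)(\varphi-y)\ge(y-z)^2-(\varphi-y)^2\,.
\]
Lemma~\ref{lem:relu} and Theorem~\ref{thm:limit} give $\limsup_{s\to\infty}E(s)\le2\delta$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
We show that in both cases, for each $\delta\in(0,1]$, inequality \eqref{eq:relu} holds with $\Delta_0=\delta$ and $\kappa_0\le CA^2/\delta$. Lemma~\ref{lem:relu} and Theorem~\ref{thm:limit} then give
\[
E(s)\le2\delta+CA^6\delta^{-4}(d/s)^{1/3}\,.
\]
The corollary follows by taking $\delta=A^{6/5}(d/s)^{1/15}$. If this exceeds $1$, the corollary is trivial.

\emph{Case 1.} We have $|\varphi|\le2A$. Redefine $g$ outside $[-2A,2A]$ so that it is continuous and has slope one there. This does not change $y$. Now $g$ maps $\RR$ onto $\RR$, so it has a right inverse $G_0$. Because $g$ is nondecreasing and $1$-Lipschitz,
\begin{equation}\label{eq:inverse}
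\varphi-G_0(z)\ge y-z\quad\text{if }z<y\,,\qquad\varphi-G_0(z)\le y-z\quad\text{if }z>y\,.
\end{equation}
For the same reason, $G_0(z)-z$ is nondecreasing. It is constant on $(-\infty,-1)$ and on $(1,\infty)$, and its absolute value is at most $3A$.

Let $\beta=\delta/(36A)$ and $G=G_0*\chi_\beta$. Then $G_0(z-\beta)\le G(z)\le G_0(z+\beta)$ and $|G(z)-z|\le3A$. Moreover, $G''$ is supported in $[-2,2]$, with $\|G''\|_{L^1}\le CA/\beta$. Thus
\[
G(z)=z+b_0+\int(z-b)_+\,G''(b)\rd b\,,\qquad|b_0|\le3A\,,
\]
and $\Psi^0=2(\varphi(x)-G(z))$ is a ReLU network with $\kappa_0\le CA^2/\delta$.

If $y-z\ge2\beta$, then \eqref{eq:inverse} gives $\Psi^0\ge2(y-z-\beta)\ge y-z$. In the same way, $\Psi^0\le y-z$ if $y-z\le-2\beta$. In both ranges $(y-z)\Psi^0\ge(y-z)^2$. If $|y-z|<2\beta$, then $|z|\le3$ and $|\Psi^0|\le16A$. In this range
\[
(y-z)^2-(y-z)\Psi^0\le4\beta^2+32A\beta\le\delta\,.
\]

\emph{Case 2.} Let $\beta=\delta/(3n)$ and $H(u)=\big(u_+-(u-\beta)_+\big)/\beta\in[0,1]$. Set
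\[
\Psi^0(z,x)=2\sum_{i=1}^nH(v_i\cdot x+b_i-z)-(2j-1)-z\,,
\]
so that $\kappa_0\le Cn^2/\delta$. Note that $|y|\le1$. If $z\ge y$, at most $j-1$ terms of the sum are nonzero, and $\Psi^0\le-1-z\le y-z$. If $z\le y-\beta$, at least $j$ terms equal one, and $\Psi^0\ge1-z\ge y-z$. If $0<y-z<\beta$, then $\Psi^0\ge-2n$, and so $(y-z)^2-(y-z)\Psi^0\le\beta^2+2n\beta\le\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}
\subsection{The upper bound}
This part holds for every $\varrho\in(0,1)$ and every $\mu$. Let $\varphi=|x|^2-\varrho\in[-1,1]$, $\delta=\epsilon/4$, and
\[
\Psi^0(z,x)=\varphi(x)-z+\delta^{-1}(-z)_+\,.
\]
If $\varphi\ge0$, or if $z\ge0$, then $(y-z)\Psi^0\ge(y-z)^2$. If $\varphi<0$ and $z<0$, then $y=0$ and
\[
(y-z)\Psi^0\ge z^2+\delta^{-1}z^2-|z|\ge z^2-\delta\,.
\]
So \eqref{eq:relu} holds with $\Delta_0=\delta$.

For $|u|\le1$ we have $\int_{-1}^1(u+b)_+\rd b=\frac12(u+1)^2$. Averaging over $v$ on the unit sphere gives
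\[
|x|^2=2d\int_{-1}^1\EE_v\big[(v\cdot x+b)_+\big]\rd b-d\,.
\]
Hence $\Psi^0$ has a representation with $\kappa_0\le C(d+\delta^{-1})$ that uses two kinds of neurons: $(0,v,b)$ with $v$ uniform and independent of $b$, and $(\pm1,0,b)$. In both, $|b|\le1$. The proof of Lemma~\ref{lem:relu} convolves this representation in $b$ with a kernel supported in $[-\frac12,\frac12]$. By \eqref{eq:kernel} and the definition of $\Pi$, the resulting $(\kappa,\epsilon/2)$-certificate has a density with respect to $\Pi$, and we may take
\[
\kappa=C\kappa_0^3\delta^{-1}\,,\qquad B=C\kappa_0^4\delta^{-3/2}\,.
\]
Both are at most $(d/\epsilon)^C$. Part 1 now follows from Theorem~\ref{thm:main}, applied with $\epsilon/2$ in place of $\epsilon$.

\subsection{The lower bound}
Let $T=d|x|^2$. We compare the correlations of $f$ and $y$ with $e^{\mathrm ikT}$, for a large frequency $k>0$.

Van der Corput's lemma \citep[Chapter~VIII, Proposition~2]{S93} states that $|\int_Ie^{\mathrm i\phi}|\le8/\sqrt\Lambda$ for every smooth real $\phi$ with $|\phi''|\ge\Lambda$ on an interval $I$. The variables $\sqrt d\,x_i$ are independent and uniform on $[-1,1]$. Applying the lemma to each of them with $\Lambda=2k$ gives
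\begin{equation}\label{eq:vdc}
\big|\EE\big[e^{\mathrm ikT+\mathrm i\zeta\cdot x}\big]\big|\le(8/k)^{d/2}\qquad\text{for all }\zeta\in\RR^d\,.
\end{equation}

\emph{Correlation with $f$.} Fix a neuron $(v,b)$. On $[-1,1]$, the function $u\mapsto\tilde\sigma(|v|u+b)$ is $|v|$-Lipschitz and bounded by $|v|+|b|$. Extend it by reflection to a function of period $4$, and let $c_j$ be its Fourier coefficients. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\sum_j|c_j|\le|c_0|+\Big(\sum_{j\ne0}\frac4{\pi^2j^2}\Big)^{1/2}|v|\le3(|v|+|b|)\,.
\]
On the unit ball, $\tilde\sigma(v\cdot x+b)$ is therefore a sum of plane waves with these coefficients. We apply \eqref{eq:vdc} to each plane wave and integrate against $\nu$. This gives
\begin{equation}\label{eq:corrf}
\big|\EE\big[f\,e^{\mathrm ikT}\big]\big|\le3A\,(8/k)^{d/2}\,.
\end{equation}

\emph{Correlation with $y$.} By \eqref{eq:vdc} and $d\ge9$, the characteristic function of $T$ is bounded by $\min\{1,(8/|k|)^{9/2}\}$. So $T$ has a density $P\in C^3(\RR)$, and $P$ and its first three derivatives are bounded by an absolute constant. Since $P$ is supported in $[0,d]$, it attains a maximum $P(T_0)\ge1/d$ at some $T_0\in(0,d)$. We choose $\varrho=T_0/d$, so that $y=(T-T_0)_+/d$.

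Let $R(u)=(u-T_0)P(u)$. Then $R(T_0)=0$ and $R'(T_0)=P(T_0)$, and $R$, $R'$, $R''$ vanish at $u=d$. Three integrations by parts give
\[
\Big|\int_{T_0}^dR(u)\,e^{\mathrm iku}\rd u\Big|\ge\frac{P(T_0)}{k^2}-\frac{|R''(T_0)|+\|R'''\|_{L^1}}{k^3}\ge\frac1{dk^2}-\frac{Cd^2}{k^3}\,.
\]
Hence
\begin{equation}\label{eq:corry}
\big|\EE\big[y\,e^{\mathrm ikT}\big]\big|\ge\frac1{2d^2k^2}\qquad\text{for }k\ge Cd^3\,.
\end{equation}

\emph{Choice of $k$.} The right side of \eqref{eq:corrf} is at most $1/(4d^2k^2)$ as soon as
\[
k\ge(12d^2)^{2/(d-4)}\,8^{d/(d-4)}\,A^{2/(d-4)}\,.
\]
For $d\ge9$, the factor in front of $A^{2/(d-4)}$ is bounded by an absolute constant. So $k=C\max\{d^3,A^{2/(d-4)}\}$ satisfies both conditions on $k$. From \eqref{eq:corrf} and \eqref{eq:corry} we conclude that
\[
\EE\big[(f-y)^2\big]\ge\big|\EE\big[(f-y)\,e^{\mathrm ikT}\big]\big|^2\ge\frac1{16d^4k^4}\ge c\,d^{-4}\min\big\{d^{-12},A^{-8/(d-4)}\big\}\,.
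\]
This proves Part 2.\qed

\end{document}
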